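# The Unique Symmetric Noise That Makes Gain Irrelevant to Weak-Signal Detection by Large Ensembles of Unbiased Logistic Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Printz and Servan-Schreiber proved that the gain of a single model neuron has no influence on its optimal signal detection performance, whereas the gain of a parallel ensemble can have one. This report asks whether some input noise makes an ensemble as indifferent to gain as a single unit.

We study $N$ unbiased logistic units that receive a signal of order $N^{-1/2}$ in independent, symmetric, additive noise, and we prove three theorems. The first says that, up to scale, exactly one such noise makes the optimal performance independent of the gain in the limit $N\to\infty$. Its density is supported on $[-\pi,\pi]$ and is an explicit sum involving the Möbius function. The second says that among unit-variance symmetric noises with $L$-Lipschitz density, the least possible limiting influence of gain is $L^{-(1-\Theta)/\Theta+o(1)}$. Here $\Theta$ is the supremum of the real parts of the zeros of the Riemann zeta function. The third says that for the exceptional noise, the influence of gain on $N$ units is $N^{-(1-\Theta)/2+o(1)}$. Under the Riemann hypothesis these two rates are $L^{-1+o(1)}$ and $N^{-1/4+o(1)}$.

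**Keywords:** neural networks, signal detection, gain, ensemble effect, Pitman efficacy, Möbius function, Riemann zeta function

## 1 Introduction

In the theory of Printz and Servan-Schreiber [11], a catecholamine acts by steepening the activation function of a neuron, that is, by raising its gain. Their Constant Optimal Performance Theorem shows that this does nothing for a lone unit whose decision threshold is chosen optimally. Their Ensemble Performance Theorem shows that it can help when the outputs of many units are averaged. They call the improvement the *ensemble effect*, and they note that for other inputs there is an opposite *anti-ensemble effect*.

We ask whether both effects can be absent. Is there a noise for which a large ensemble performs equally well at every gain? The demand is severe. At low gain the ensemble averages its inputs, and at high gain it takes a vote among them. These two detectors, and the whole continuum between them, would have to be equally good.

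We answer the question for unbiased logistic units, independent symmetric additive noise, and a signal that shrinks like $N^{-1/2}$ with the number $N$ of units. These assumptions are in force throughout. The answer consists of three theorems.

The first, the Neutral Noise Theorem, shows that in the limit $N\to\infty$ such a noise exists and is unique up to scale. It also gives a formula for the density.

The second, the Least Effect Theorem, measures how close a more ordinary noise can come. Unimodal noises of unit variance stay a fixed distance away. For unit-variance densities with slope at most $L$, the least influence of gain has an exact exponent in $L$, which is set by the zeros of the zeta function.

The third, the Residual Effect Theorem, returns to finite networks. It gives the exact exponent with which the influence of gain dies out for the neutral noise as $N$ grows.

Section 2 gives the motivation, and Section 3 sets up the model. Section 4 states and explains the theorems, which are proved in Sections 5, 6 and 7. Section 8 reviews related work and the limits of the analysis, and Section 9 concludes.

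## 2 Motivation

The gain model was introduced to explain why stimulants improve human signal detection [11, 15]. The authors of [11] judged the ensemble effect to be small in the cases they considered plausible. Their theorem needs many units, and on a fixed task a large ensemble makes almost no errors at any gain.

That reasoning does not apply to a signal near the limit of what the ensemble can detect. If the signal has size $N^{-1/2}$, errors remain common however large the network is. The gain then typically changes their frequency by an amount that does not vanish. In this regime it is the absence of a gain effect that calls for explanation.

The regime is classical in detection theory, where detectors are compared by their Pitman efficacy [8]. The same quantity governs the asymptotic variance of an M-estimator of location [7], with the gain acting as the tuning constant. Modern work fixes the noise and seeks the best tuning constant [1] or the best monotone score function [5]. Our problem runs the other way: we fix the family of scores and seek a noise for which tuning is pointless. We know of no earlier treatment of it.

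## 3 Network Model and Signal Detection

### 3.1 The Network and Its Task

We use the multi-unit network of [11], with the activation family
$$f_G(x)=\frac1{1+e^{-Gx}}=\frac{1+\tanh gx}{2},\qquad g=G/2>0 .$$

A *noise* is a real random variable $W$ that has the same law as $-W$ and satisfies $\Pr(W=0)<1$. It need not have a density or any moments.

Fix a signal strength $\delta>0$ and put
$$h=\frac{\delta}{2\sqrt N}.$$
Unit $i$ receives $W_i+h$ when the signal is present and $W_i-h$ when it is absent, where the $W_i$ are independent copies of $W$. The network output is the average of the $N$ activations, written $Z_S$ or $Z_A$ in the two cases. As in [11], the optimal performance is
$$E^\star_{G,N}=\sup_\theta\big\{\lambda+\alpha\Pr(Z_S\ge\theta)-\beta\Pr(Z_A\ge\theta)\big\}.$$
The constants $\lambda$, $\alpha>0$ and $\beta>0$ encode the payoffs and prior probabilities.

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive. They may depend on $\alpha,\beta,\delta$ and on any fixed exponent or zeta zero, but not on $g$, $h$, $N$, $L$ or the noise.

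### 3.2 The Limiting Performance

For a noise $W$ define
$$u(g)=\mathbb E\operatorname{sech}^2(gW),\qquad v(g)=g\,u(g),\qquad d(g)=\frac{v(g)}{\sqrt{\mathbb E\tanh^2(gW)}}=\frac{v(g)}{\sqrt{1-u(g)}}. \tag{1}$$
We add a subscript when the noise must be named. The square of $d$ is the Pitman efficacy.

For $\tau>0$ we have $d_{\tau W}(g)=d_W(\tau g)/\tau$. If $W$ has variance $1$, dominated convergence gives $d(g)\to1$ as $g\to0$.

Let $\Phi$ be the standard normal distribution function, and for $x>0$ let
$$\Psi(x)=\lambda+\sup_t\big\{\alpha\Phi(x/2-t)-\beta\Phi(-x/2-t)\big\}.$$
The supremum is attained at $t=x^{-1}\log(\beta/\alpha)$, and $\Psi'(x)=\alpha\Phi'(x/2-t)$ for this $t$. Thus $\Psi'$ is continuous and $0<\Psi'<\alpha$.

It follows that if $r(g)>0$, $r(g)\to1$ as $g\to0$, and $\epsilon=\sup_g|r(g)-1|$, then
$$c\min(\epsilon,1)\le\sup_{g,g'}\big\{\Psi(\delta r(g))-\Psi(\delta r(g'))\big\}\le C\epsilon . \tag{2}$$

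The next lemma is the usual normal approximation, with an error term that we will need later.

**Lemma 1** *Let $m$ and $\sigma^2$ be the mean and variance of $T=\tanh(g(W+h))$. Then*
$$\frac mh=\frac1{2h}\int_{-h}^h\mathbb E\big[g\operatorname{sech}^2(g(W+t))\big]\,dt \tag{3}$$
*and*
$$\Big|E^\star_{G,N}-\Psi\Big(\frac{\delta m}{h\sigma}\Big)\Big|\le(\alpha+\beta)\frac{\mathbb E|T-m|^3}{\sigma^3\sqrt N}. \tag{4}$$
*Consequently $E^\star_G=\lim_{N\to\infty}E^\star_{G,N}$ exists and equals $\Psi(\delta d(g))$.*

*Proof:* By symmetry, $\tanh(g(W-h))$ has the law of $-T$. Subtracting the two means gives (3).

A threshold on the network output is the same thing as a threshold $t\sigma\sqrt N$ on the sum of the $N$ hyperbolic tangents. By the Berry–Esseen theorem, the hit and false alarm probabilities differ from $\Phi(\pm\sqrt N m/\sigma-t)$ by at most $\mathbb E|T-m|^3/(\sigma^3\sqrt N)$, for every $t$. Since $2\sqrt N=\delta/h$, this gives (4).

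For fixed $g$, as $h\to0$ we have $m/h\to v(g)$ and $\sigma^2\to1-u(g)>0$. The last claim follows. ∎

We call $W$ *neutral* if $E^\star_G$ is the same for all $G>0$. By Lemma 1 this means that $d$ is constant, so neutrality does not depend on the signal strength or the payoffs.

To measure the influence of gain we use the *swings*
$$\Delta(W)=\sup_{G,G'}\big(E^\star_G-E^\star_{G'}\big),\qquad \Delta_N(W)=\sup_{G,G'}\big(E^\star_{G,N}-E^\star_{G',N}\big).$$
These are the largest ensemble or anti-ensemble effects that any change of gain can produce.

### 3.3 Facts from Number Theory

Write $\mu$ for the Möbius function, $\zeta$ for the Riemann zeta function, and $\zeta_o(s)=(1-2^{-s})\zeta(s)$. A primed sum $\sum'$ runs over odd positive integers, so that $\sum'\mu(n)n^{-s}=1/\zeta_o(s)$ for $\operatorname{Re}s>1$. We use four known facts.

**(F1)** Apart from $-2,-4,\dots$, the zeros of $\zeta$ are non-real and lie in $0<\operatorname{Re}s<1$. These nontrivial zeros are symmetric about the line $\operatorname{Re}s=1/2$, and some lie on it [16]. The supremum $\Theta$ of their real parts therefore lies in $[1/2,1]$, and the infimum is $1-\Theta$.

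**(F2)** The function $A(y)=\sum'_{n\le y}\frac{\mu(n)}n\log\frac yn$ satisfies $0\le A(y)\le3$ for all $y>0$. This follows from the case $q=2$ of an inequality of Ramaré [12, Corollary 1.10]; see also [13, Theorem 1.1].

**(F3)** Let $M(y)=\sum_{n\le y}\mu(n)/n$. For all $y>0$ we have $|M(y)|\le C\log^{-2}(2+y)$, and also $|M(y)|\le Cy^{-a}$ if $0<a<1-\Theta$. The first bound comes from the classical error term in the prime number theorem [10, Section 6.2]. The second then follows by partial summation from Littlewood's theorem that $\sum\mu(n)n^{-s}$ converges for $\operatorname{Re}s>\Theta$. See [16, Section 14.25], where the argument is written out for $\Theta=1/2$.

**(F4)** (Landau.) Let $S$ be continuous on $[1,\infty)$, and suppose that $S\ge0$ for all large arguments. If the abscissa of convergence of $\int_1^\infty S(y)y^{-z-1}dy$ is finite, then that real point is a singularity of the function defined by the integral [10, Lemma 15.1].

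The Riemann hypothesis is the statement $\Theta=1/2$. A formally verified proof of it has been announced by Alpöge, as reported in [3]. We have not examined that proof and do not use it. Our theorems hold whatever the value of $\Theta$.

## 4 What the Theorems Mean

### 4.1 The Neutral Noise Theorem

The slope of the hyperbolic tangent and its square add up to $1$. That is why both the numerator and the denominator in (1) depend on the single function $u$. The condition $d\equiv1$ becomes the quadratic equation $g^2u^2+u=1$, whose positive solution is
$$u_\star(g)=\frac2{1+\sqrt{1+4g^2}}.$$
The problem is to decide whether $u_\star$ is a mixture of the functions $g\mapsto\operatorname{sech}^2(gx)$ with *non-negative* weights.

The poles of $\operatorname{sech}^2$ sit at the odd multiples of $i\pi/2$. Recovering the weights therefore means undoing a sum over odd integers, and this is how the Möbius function enters.

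For $0<t\le1$ let
$$w(t)=\int_t^1\frac{\sqrt{1-r^2}}{r}\,dr=\log\frac{1+\sqrt{1-t^2}}t-\sqrt{1-t^2},$$
and let $w(t)=0$ for $t>1$. Define $p_\star(0)=1/2$ and
$$p_\star(x)=\frac14\sum_{n}{}'\ \frac{\mu(n)}n\,w\!\left(\frac{n|x|}\pi\right)\qquad(x\ne0). \tag{5}$$
For each $x$ the sum has finitely many non-zero terms.

> **Theorem 1 (Neutral Noise)** *The function $p_\star$ is a continuous probability density of variance $1$, and it is positive exactly on $(-\pi,\pi)$. Let $W_\star$ have this density. For a symmetric noise $W$ in the model of Section 3, the following are equivalent.*
>
> *(a) $W$ is neutral.*
>
> *(b) $E^\star_G$ is constant on some non-empty open interval of gains.*
>
> *(c) $W$ has the law of $\tau W_\star$ for some $\tau>0$.*
>
> *When they hold, $E^\star_G=\Psi(\delta/\tau)$ for every $G$.*

By formula (9) below, the second, fourth and sixth moments of $W_\star$ are $1$, $3$ and $225/17$. So the neutral noise is bounded, yet it shares its first five moments with the standard Gaussian.

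Here is a numerical example. Take $\lambda=\alpha=\beta=1/2$ and $\delta=2$. Performance is then the probability of a correct answer, and $E^\star_G=\Phi(d(g))$. For a bounded continuous density $p$ we have $d(g)\to2p(0)$ as $g\to\infty$. Three noises of unit variance give the following values.

| Noise | $E^\star_G$ as $G\to0$ | $E^\star_G$ as $G\to\infty$ |
|---|---|---|
| Laplace | .841 | .921 |
| Gaussian | .841 | .788 |
| $W_\star$ | .841 | .841 |

The first two rows are the familiar comparison of the mean with the median. In the last row the value is .841 at every intermediate gain as well.

### 4.2 The Least Effect Theorem

The neutral density has a delicate structure at its center. We will see that it is not Lipschitz, and that its slope changes sign infinitely often as $x\downarrow0$. Forbidding either feature forces some dependence on the gain.

Call a symmetric noise *unimodal* if its distribution function is concave on $(0,\infty)$. For $L\ge1$, let $\underline\Delta(L)$ be the infimum of $\Delta(W)$ over all symmetric noises of variance $1$ that have an $L$-Lipschitz density.

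> **Theorem 2 (Least Effect)** *In the model of Section 3:*
>
> *(a) We have $\underline\Delta(L)\ge c/L$ for all $L\ge1$. As $L\to\infty$, we have $\underline\Delta(L)\to0$ and*
> $$\underline\Delta(L)=L^{-(1-\Theta)/\Theta+o(1)}.$$
>
> *(b) There is a $c>0$ such that $\Delta(W)\ge c$ for every symmetric unimodal noise of variance $1$.*

In particular, $\underline\Delta(L)=L^{-1+o(1)}$ if and only if the Riemann hypothesis holds.

The reason for the lower bound is that each nontrivial zero of $\zeta$ imposes a linear constraint on the curve $v$ of every Lipschitz density. The neutral curve violates all of these constraints.

### 4.3 The Residual Effect Theorem

Neutrality concerns the limit $N\to\infty$ at each fixed gain. This leaves open whether a finite network could gain or lose a fixed amount by using a gain that grows with $N$. The third theorem rules that out and measures what remains.

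> **Theorem 3 (Residual Effect)** *In the model of Section 3, let $W$ be a neutral symmetric noise. Then as $N\to\infty$, we have $\Delta_N(W)\to0$ and*
> $$\Delta_N(W)=N^{-(1-\Theta)/2+o(1)}.$$
> *Every other symmetric noise has $\liminf_N\Delta_N(W)>0$.*

Thus no fixed symmetric noise makes the swing decay faster than $N^{-1/4+o(1)}$. The neutral noise attains this rate if and only if the Riemann hypothesis holds.

## 5 Neutral Noise Theorem: Proof

We first compute the Mellin transforms of $\operatorname{sech}^2$ and $u_\star$. Next we show that $p_\star$ is a density, and that its law is the only symmetric one with $u=u_\star$. We then study $p_\star$ near the origin, and assemble the theorem.

Let
$$B(z)=\frac{\sqrt\pi\,\Gamma(z/2)}{4\,\Gamma((z+3)/2)}.$$
For $\operatorname{Re}z>0$ this equals $\int_0^1\sqrt{1-r^2}\,r^{z-1}dr$. In the half-plane $\operatorname{Re}z>-1$ it has no zeros, and its only pole is a simple one at $0$.

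Let $K(s)=\int_0^\infty\operatorname{sech}^2(x)\,x^{s-1}dx$ for $\operatorname{Re}s>0$.

**Lemma 2** *For $\operatorname{Re}s>0$,*
$$K(s)=2^{2-s}\,\Gamma(s)\,(1-2^{2-s})\,\zeta(s-1). \tag{6}$$
*For $0<\operatorname{Re}s<1$,*
$$K(s)=\frac4\pi\Big(\frac\pi2\Big)^s\,\frac{(1-s)\,\zeta_o(2-s)}{\sin(\pi s/2)} \tag{7}$$
*and*
$$\int_0^\infty u_\star(g)\,g^{s-1}dg=\frac{2^{1-s}B(1-s)}{\sin(\pi s/2)}. \tag{8}$$

*Proof:* For $\operatorname{Re}s>2$, integrate $\operatorname{sech}^2x=4\sum_{n\ge1}(-1)^{n-1}ne^{-2nx}$ term by term. This gives (6), which extends to $\operatorname{Re}s>0$ by analytic continuation.

Now let $0<\operatorname{Re}s<1$. Integration by parts gives $K(s)=(1-s)\int_0^\infty\tanh(x)\,x^{s-2}dx$. We have the standard identities
$$\tanh x=\sum_n{}'\frac{8x}{\pi^2n^2+4x^2},\qquad u_\star(g)=\frac4\pi\int_0^1\frac{\sqrt{1-r^2}}{1+4g^2r^2}\,dr ,$$
the second being a form of the Stieltjes transform of the semicircle law. Apply to each the formula
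$$\int_0^\infty\frac{x^{s-1}}{1+k^2x^2}\,dx=\frac{\pi k^{-s}}{2\sin(\pi s/2)}\qquad(k>0).$$
All sums and integrals converge absolutely, and we obtain (7) and (8). ∎

Let $\nu$ be the probability measure $r\,dr/\sqrt{1-r^2}$ on $(0,1)$. Note that $\nu([t,1))=\sqrt{1-t^2}$.

**Lemma 3** *The function $p_\star$ is a probability density, bounded by $3/4$ and positive exactly on $(-\pi,\pi)$. For $\operatorname{Re}z>0$,*
$$2\int_0^\infty p_\star(x)\,x^{z-1}dx=\frac{\pi^zB(z)}{2z\,\zeta_o(1+z)}. \tag{9}$$
*Its variance is $1$.*

*Proof:* Integration by parts gives $w(t)=\int\max\{\log(r/t),0\}\,d\nu(r)$. Substituting this in (5), we find for $x\ne0$
$$p_\star(x)=\frac14\int A\Big(\frac{\pi r}{|x|}\Big)\,d\nu(r).$$
By (F2), $0\le p_\star\le3/4$. Since $A(y)=0$ for $y\le1$ and $A(y)=\log y$ for $1<y<3$, the function $p_\star$ is positive exactly on $(-\pi,\pi)$.

By Fubini's theorem, $\int_0^1w(t)\,t^{z-1}dt=B(z)/z$. The $n$th term of (5) therefore contributes
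$$\frac12\,\frac{\mu(n)}{n^{1+z}}\,\frac{\pi^zB(z)}z$$
to the left side of (9). The same computation with absolute values justifies summing over $n$, and (9) follows.

Since $B(1)=\pi/4$ and $\zeta_o(2)=\pi^2/8$, the total mass is $1$. Since $B(3)=\pi/16$ and $\zeta_o(4)=\pi^4/96$, the variance is $1$. ∎

**Lemma 4** *A symmetric random variable $W$ satisfies $\mathbb E\operatorname{sech}^2(gW)=u_\star(g)$ for all $g>0$ if and only if it has density $p_\star$.*

*Proof:* Under either condition $\Pr(W=0)=0$. For the first condition, this is because $u_\star(g)\to0$ as $g\to\infty$. The substitution $x=g|W|$ then gives
$$\int_0^\infty u(g)\,g^{s-1}dg=K(s)\,\mathbb E|W|^{-s}. \tag{10}$$
At $s=1/2$ this holds by Tonelli's theorem. Under either condition one side is finite, so both are. Hence (10) holds on the whole line $\operatorname{Re}s=1/2$.

Suppose that $W$ has density $p_\star$. Multiplying (7) by (9) at $z=1-s$ gives the right side of (8). So the continuous functions $u$ and $u_\star$ have the same Mellin transform on this line, and they are equal.

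Conversely, suppose that $u=u_\star$. By (6) and (F1), $K$ has no zeros on $\operatorname{Re}s=1/2$. So (10) and the preceding paragraph give
$$\mathbb E|W|^{-1/2-it}=\mathbb E|W_\star|^{-1/2-it}\qquad\text{for all real }t.$$
These are the Fourier transforms of the laws of $\log|W|$ and $\log|W_\star|$, each weighted by the positive function $y\mapsto e^{-y/2}$. The two laws therefore agree, and symmetry completes the proof. ∎

From now on we write $v_\star(g)=g\,u_\star(g)$. The definition of $u_\star$ gives
$$v_\star^2=1-u_\star,\qquad \frac g{1+g}\le v_\star(g)\le\min(g,1). \tag{11}$$
For any noise with a density $p$, a change of variable gives
$$v(g)=2\int_0^\infty\operatorname{sech}^2(x)\,p(x/g)\,dx. \tag{12}$$

Call an exponent $a$ *admissible* if $a=0$ or $0<a<1-\Theta$. The supremum of the admissible exponents is $1-\Theta$. Let
$$\omega(h)=\sup_{|x-x'|\le h}|p_\star(x)-p_\star(x')|.$$

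**Lemma 5** *For $x>0$,*
$$p_\star'(x)=-\frac{S(\pi/x)}{4x},\qquad\text{where}\quad S(y)=\sum_{n\le y}{}'\ \frac{\mu(n)}n\sqrt{1-\frac{n^2}{y^2}}. \tag{13}$$
*Moreover $\omega(h)\to0$ as $h\to0$, and $\omega(h)\le Ch^a$ for each admissible $a$.*

*Proof:* The function $w$ is continuously differentiable on $(0,\infty)$, and the sum (5) is locally finite. Differentiating it gives (13).

Let $M_o(y)=\sum'_{n\le y}\mu(n)/n$. Separating odd and even $n$ gives $M(y)=M_o(y)-\frac12M_o(y/2)$. Hence
$$S(y)=\int M_o(ry)\,d\nu(r)=\sum_{k\ge0}2^{-k}\int M(2^{-k}ry)\,d\nu(r).$$
Let $\phi(y)$ be either of the majorants $\log^{-2}(2+y)$ and $y^{-a}$ in (F3). Both satisfy $\phi(ty)\le Ct^{-1/2}\phi(y)$ for $0<t\le1$ and $y>0$. It follows that $|S(y)|\le C\phi(y)$.

With the first majorant, (13) shows that $p_\star'$ is integrable on $(0,\pi)$. So $p_\star(x)$ has a limit $\ell$ as $x\downarrow0$. By Lemma 4 and (12), $v_\star(g)\to2\ell$ as $g\to\infty$, and then (11) gives $\ell=1/2=p_\star(0)$. Thus $p_\star$ is continuous with compact support, and $\omega(h)\to0$.

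With the second majorant we get $|p_\star'(x)|\le C|x|^{a-1}$, which integrates to $\omega(h)\le Ch^a$. The case $a=0$ holds because $p_\star$ is bounded. ∎

**Proof of Theorem 1:** Lemmas 3 and 5 give the stated properties of $p_\star$.

By Lemma 4 and (11), $d_{W_\star}\equiv1$, and so $d_{\tau W_\star}\equiv1/\tau$. By Lemma 1, (c) implies (a), with $E_G^\star=\Psi(\delta/\tau)$. Clearly (a) implies (b).

Assume (b). Since $\Psi$ is strictly increasing, $d$ equals a positive constant $1/\tau$ on an interval. The function $\operatorname{sech}^2$ is bounded on each sector $|\arg z|\le\vartheta<\pi/2$. Hence $u(g)=\mathbb E\operatorname{sech}^2(g|W|)$ is holomorphic for $\operatorname{Re}g>0$, and $d$ is real analytic on $(0,\infty)$. So $d\equiv1/\tau$.

The noise $W/\tau$ then has $d\equiv1$, that is, $u=u_\star$. Lemma 4 gives (c). ∎

## 6 Least Effect Theorem: Proof

We need three lemmas. The first turns a zero of $\zeta$ into a lower bound. The second smooths the neutral noise, which will give the matching upper bound. The third shows that the neutral noise is not unimodal.

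**Lemma 6 (Obstruction from a Zero)** *Let $\rho$ be a zero of $\zeta$ with real part $b\in(0,1)$. If a noise has an $L$-Lipschitz density $p$, where $L\ge1$, then*
$$\sup_g|v(g)-v_\star(g)|\ge c\,L^{-b/(1-b)}.$$

*Proof:* A Lipschitz density is bounded, and $|p(y)-p(0)|\le L|y|$. So (12) and Fubini's theorem give
$$\int_0^\infty\big(v(g)-2p(0)\big)g^{\rho-1}dg=2K(1+\rho)\int_0^\infty\big(p(y)-p(0)\big)y^{-\rho-1}dy=0, \tag{14}$$
because $K(1+\rho)=0$ by (6).

We compare this with the corresponding integral for the neutral curve,
$$J(z)=\int_0^\infty\big(v_\star(g)-1\big)g^{z-1}dg\qquad(0<\operatorname{Re}z<1).$$
By (11), the expression
$$\int_0^1v_\star(g)\,g^{z-1}dg+\int_1^\infty\big(v_\star(g)-1\big)g^{z-1}dg-\frac1z$$
is meromorphic in $-1<\operatorname{Re}z<1$. It equals $J(z)$ when $\operatorname{Re}z>0$. When $\operatorname{Re}z<0$ it equals the integral (8) at $s=1+z$. Therefore
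$$J(z)=\frac{2^{-z}B(-z)}{\cos(\pi z/2)}, \tag{15}$$
and in particular $J(\rho)\ne0$.

Put $\eta=\sup_g|v(g)-v_\star(g)|$ and
$$D(g)=\big(v(g)-2p(0)\big)-\big(v_\star(g)-1\big).$$
By (12), $|v(g)-2p(0)|\le2L/g$. By (11), $|v_\star(g)-1|\le1/g$. So $|D(g)|\le3L/g$. Letting $g\to\infty$ shows that $|2p(0)-1|\le\eta$, so also $|D(g)|\le2\eta$. Using (14),
$$|J(\rho)|=\Big|\int_0^\infty D(g)\,g^{\rho-1}dg\Big|\le\int_0^\infty\min\Big(2\eta,\frac{3L}g\Big)g^{b-1}dg=\frac{(2\eta)^{1-b}(3L)^b}{b(1-b)}.$$
Solving for $\eta$ proves the lemma. ∎

For $0<h\le1/2$, let $W_h$ be the sum of $W_\star$ and an independent variable uniform on $[-h,h]$. Write $p_h$ for its density and $v_h$ for its function $v$, and put
$$\epsilon_h=\sup_g\Big|\frac{v_h(g)}{v_\star(g)}-1\Big|.$$

**Lemma 7 (Smoothing)** *For $0<h\le1/2$:*

*(i) $p_h$ is Lipschitz with constant $\omega(h)/h$;*

*(ii) $\epsilon_h\le16\,\omega(h)$;*

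*(iii) $\mathbb E\tanh^2(g(W_\star+t))=v_\star(g)^2\,(1+O(h))$, uniformly for $g>0$ and $|t|\le h$.*

*Proof:* Part (i) follows from $p_h'(x)=\big(p_\star(x+h)-p_\star(x-h)\big)/(2h)$.

Let $\kappa=\min(g,1)$, so that $v_\star\ge\kappa/2$ by (11). The variables $W_h$ and $W_\star+t$ take values in $[-4,4]$. On that interval $|\tanh gx|\le4\kappa$, and
$$\int_{-4}^4g\operatorname{sech}^2(gx)\,dx\le8\kappa .$$
Since $|p_h-p_\star|\le\omega(h)$, we get $|v_h-v_\star|\le8\kappa\,\omega(h)$. This proves (ii).

The expectation in (iii) equals $v_\star^2$ at $t=0$, by Lemma 4 and (11). Its derivative in $t$ is
$$2\,\mathbb E\big[\tanh(g(W_\star+t))\cdot g\operatorname{sech}^2(g(W_\star+t))\big].$$
In absolute value this is at most $2\cdot4\kappa\cdot8\kappa\cdot\frac34=O(v_\star^2)$. This proves (iii). ∎

**Lemma 8** *The derivative $p_\star'$ takes both signs in every interval $(0,x_0)$. In particular, $W_\star$ is not unimodal.*

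*Proof:* Suppose not. By (13), either $S$ or $-S$ is non-negative for all large arguments. For $\operatorname{Re}z>0$, termwise integration gives
$$\int_1^\infty S(y)\,y^{-z-1}dy=\frac{B(z)}{\zeta_o(1+z)}.$$
The right side is holomorphic at every real $z>-1$, since the two poles at $z=0$ cancel and $\zeta_o$ has no positive real zeros.

By (F4), the integral therefore converges and is holomorphic throughout $\operatorname{Re}z>-1$. But $B$ has no zeros there, so the right side has a pole at $\rho-1$ for each nontrivial zero $\rho$. This is a contradiction. ∎

**Proof of Theorem 2:** *Lower bound in (a).* For fixed $g$, the map $v\mapsto v/\sqrt{1-v/g}$ has derivative at least $1$ on $(0,g)$. It sends $v(g)$ to $d(g)$ and $v_\star(g)$ to $1$. Hence $|v-v_\star|\le|d-1|$. By Lemma 1 and (2), every noise of variance $1$ satisfies
$$\Delta(W)\ge c\min\Big(1,\ \sup_g|v(g)-v_\star(g)|\Big). \tag{16}$$
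Lemma 6 now gives $\underline\Delta(L)\ge cL^{-b/(1-b)}$ whenever $b$ is the real part of a nontrivial zero.

By (F1) we may take $b=1/2$, which gives the bound $c/L$. We may also take $b$ arbitrarily close to $1-\Theta$, which brings $b/(1-b)$ arbitrarily close to $(1-\Theta)/\Theta$.

*Upper bound in (a).* Averaging Lemma 7(iii) over $t$ gives $\mathbb E\tanh^2(gW_h)=v_\star^2\,(1+O(h))$. Together with Lemma 7(ii), this shows that for small $h$
$$\sup_g|d_{W_h}(g)-1|=O(\omega(h)+h).$$
Divide $W_h$ by its standard deviation $\sqrt{1+h^2/3}$. This preserves the last estimate and at most doubles the Lipschitz constant of the density. By (2), the resulting unit-variance noise has swing $O(\omega(h)+h)$.

Fix an admissible $a$. By Lemmas 5 and 7(i), the Lipschitz constant is at most $Ch^{a-1}$. For large $L$, choose $h$ so that $Ch^{a-1}=L$. Then $h\to0$ as $L\to\infty$, so $\underline\Delta(L)\to0$. Also
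$$\underline\Delta(L)=O(h^a)=O\big(L^{-a/(1-a)}\big).$$
Taking $a$ arbitrarily close to $1-\Theta$ completes (a).

*Part (b).* Suppose that $W^{(k)}$ are unimodal noises of variance $1$ with $\Delta(W^{(k)})\to0$. By (16), their functions $u$ converge pointwise to $u_\star$. The variance bound makes the sequence tight, and Lemma 4 identifies every subsequential limit in law as $W_\star$.

The distribution functions therefore converge pointwise to that of $W_\star$, which is continuous. Concavity on $(0,\infty)$ passes to the limit, contradicting Lemma 8. ∎

## 7 Residual Effect Theorem: Proof

No new lemmas are needed. By (3), a signal of finite size has the same effect on the mean response as smoothing the noise with a uniform variable. The estimates of Section 6 therefore apply, once we check that the normal approximation is uniform in the gain.

**Proof of Theorem 3:** If $W$ is not neutral, choose $G$ and $G'$ with $E^\star_G>E^\star_{G'}$. Lemma 1 gives $\liminf_N\Delta_N(W)\ge E^\star_G-E^\star_{G'}>0$.

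If $W$ is neutral, it has the law of $\tau W_\star$. Replacing $\delta$ by $\delta/\tau$ and $G$ by $\tau G$, we may assume that $W=W_\star$. Let $N$ be large, so that $h=\delta/(2\sqrt N)$ is small. All the following estimates are uniform in $g$.

By (3), $m=h\,v_h(g)$, and $v_h=O(v_\star)$ by Lemma 7(ii). Lemma 7(iii) then gives
$$\sigma^2=\mathbb ET^2-m^2=v_\star^2\,(1+O(h)).$$
Moreover $|T-m|\le8\min(g,1)\le16v_\star$, so $\mathbb E|T-m|^3/\sigma^3=O(1)$. Since $\Psi$ is Lipschitz, (4) yields
$$E^\star_{G,N}=\Psi\Big(\delta\,\frac{v_h(g)}{v_\star(g)}\Big)+O(h).$$
The ratio $v_h/v_\star$ tends to $1$ as $g\to0$. Also $\epsilon_h\to0$ as $h\to0$, by Lemmas 5 and 7. So (2) gives
$$c\,\epsilon_h-Ch\le\Delta_N(W_\star)\le C\epsilon_h+Ch. \tag{17}$$
In particular $\Delta_N(W_\star)\to0$.

It remains to estimate $\epsilon_h$. Let $a$ be admissible, and let $b$ be the real part of a nontrivial zero. Lemmas 5 and 7 show that $\epsilon_h\le Ch^a$, and that $p_h$ is Lipschitz with constant $Ch^{a-1}$. Since $v_\star\le1$, Lemma 6 gives
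$$\epsilon_h\ge\sup_g|v_h(g)-v_\star(g)|\ge c\,h^{(1-a)b/(1-b)}.$$
Both $a$ and $b$ can be taken arbitrarily close to $1-\Theta$. The exponents $a$ and $(1-a)b/(1-b)$ are then arbitrarily close to $1-\Theta$ as well. Hence $\epsilon_h=h^{1-\Theta+o(1)}$.

Because $1-\Theta\le1/2$, the terms $Ch$ in (17) are negligible. Substituting $h=\delta/(2\sqrt N)$ finishes the proof. ∎

## 8 Critical Review

### 8.1 Relation to Earlier Work

The model and the ensemble effect are due to [11], and Lemma 1 is the standard efficacy calculation [7, 8].

The link between logistic kernels and zeta zeros goes back to Salem [14]. He related zero-free vertical lines to the completeness of the dilates of such a kernel. Caprio [3] has recently used the transform (6) to build a statistical experiment whose uniform learnability is equivalent to the Riemann hypothesis.

Bounding an approximation error from below by evaluating a Mellin transform at a zero, as we do in Lemma 6, is the idea behind one half of the Nyman–Beurling criterion [2]. Hayou [6] reads that criterion as a statement about networks built from the fractional part function. Zeta zeros also appear in an inversion formula for neural network field theory [9]. Möbius inversion has long been used to solve integral equations in physics [4]. The positivity of $p_\star$ rests on Ramaré's inequality [12].

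What is new here, to our knowledge, is the neutral law with its existence and uniqueness, and the matching upper and lower exponents in Theorems 2 and 3. The model was not designed to involve $\zeta$. It uses the ordinary logistic unit and the performance measure of [11].

### 8.2 Limits of the Analysis

The theorems assume symmetric noise centered at the midpoint of the activation function. The logistic examples in [11] use a bias of $-1$. With a bias, or with asymmetric noise, the variance in (1) acquires a squared mean term, and neutrality is no longer a quadratic equation for $u$. We make no claim about those cases, or about error exponents for a signal of fixed size.

The arithmetic belongs to the logistic function. Consider instead the linear function clipped at $\pm k$, and let $F$ be the distribution function of $|W|$. Unit efficacy for every $k$ then reads $F(k)^2=\int_0^k2x(1-F(x))\,dx$. This has the elementary solution $-F(k)-\log(1-F(k))=k^2/2$.

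The constants in our lower bounds are minute. The factor $1/\cos(\pi\rho/2)$ in (15) already has modulus below $10^{-9}$ at the lowest zero. The bounds describe the mathematics of the model, and we do not suggest that they could be measured in a brain. We have not determined the $o(1)$ terms in the exponents. The constant in Theorem 2(b) comes from compactness and is not explicit.

## 9 Summary and Conclusion

A single unit is indifferent to its gain under every noise. We have shown that a large ensemble of unbiased logistic units, detecting a weak signal in independent symmetric noise, is asymptotically indifferent to its gain under exactly one noise up to scale. That noise is bounded, matches five Gaussian moments, and has the density (5).

Within this model, every other noise produces an ensemble or anti-ensemble effect that persists as the network grows. This includes every unimodal noise and every noise with a Lipschitz density. The effect can be made small by admitting steeper densities, or by enlarging a network driven by the neutral noise. In both cases the exact exponent is determined by the zeros of the zeta function.
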